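# Optimal Data-Driven Certificates for Factored Stochastic Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven abstraction gives weight to transitions it has never observed, so it reports a positive risk even for a system that cannot fail. We determine how much of this risk is unavoidable. We consider bounded-horizon specifications for unknown systems on a box, with finitely many inputs, independent noise on each axis, and known coordinate-wise Lipschitz bounds. Suppose that each successor coordinate is deterministic or fills an interval, and that the sampling density is bounded below. Then, for all but countably many margins of the specification, the smallest risk that any method can certify from $N$ transitions with confidence $1-\beta$ is $(\Lambda+o(1))\ln(1/\beta)/N$. The constant $\Lambda$ is the value of a game against single-axis Lipschitz faults. It is finite whenever the specification can be met almost surely with a positive margin. One procedure, based on a linear program, attains this constant on every such system. In contrast, on an explicit family of systems, every abstraction built on the usual transition-matching condition misses it by an unbounded factor. The optimality results are asymptotic in $N$.

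## 1 Introduction

Data-driven abstractions turn observed transitions of a stochastic system into a controller and a certified bound on its probability of failure. Nazeri, Mathiesen, Soudjani, and Abate [1] recently gave such a construction for factored interval Markov decision processes (fIMDPs). It assumes independent noise on each axis and coordinate-wise Lipschitz bounds that hold for every noise value.

Their Appendix B observes that finite data never excludes a transition, so probability leaks into every abstract state. Their double integrator shows how costly this can be. Its noise is bounded, and four fixed inputs reach the goal with certainty. Yet the certified risks in [1, Table 2] are 8.24%, 1.53%, and 0.30% at the three sample sizes. In each case, the risk times the total number of samples is between 4 and 4.5 million.

We ask whether this leak is real: *what is the smallest risk that the same data and assumptions allow any method to certify?*

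There is reason to expect much less. A rare noise value that throws the system far from its usual successors at one state must, by Lipschitz continuity, do so at all nearby states. Samples from many cells therefore testify against it. Moreover, the true system has a single noise distribution, whereas the environment of an fIMDP spends a separate statistical allowance in every cell. We show that these two effects account exactly for the optimal certificate.

The main contributions, under the assumptions of Section 4, are:

- A lower bound for every sound method, given by the value $\Lambda$ of a game that weighs the harm of a fault against its visibility in the data.
- A procedure that is sound at every sample size and asymptotically attains this bound, including its constant, apart from countably many exceptional margins.
- A family of systems on which matching-based abstractions, for any partition and any ambiguity sets, pay the product of a horizon term and a resolution term. The optimum pays at most their sum.

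For the double integrator with its exact Lipschitz constants, the optimal limit of $N\times\text{risk}$ is below 3,700. This is a statement about the limit, and we do not claim that our procedure reaches it at the sample sizes of [1].

**Paper Organization.** Section 2 reviews related work, and Sections 3 and 4 fix the notation and the problem. Section 5 presents the game, the procedure, and the separation from abstractions. Section 6 treats the double integrator, and Section 7 concludes. The lower bound is proved in Appendix A.

## 2 Related Work

Abstractions from noisy transitions and Lipschitz enclosures were introduced in [2] and factored in [1], building on structured and learned factored models [3, 4]. Set-valued abstractions converge to the true value under refinement [5], and [6] develops a data-driven version. Convergence does not determine the best certificate at a given sample size. The tool DARSY [7] uses one batch of samples to fix a successor set and another to bound the probability of leaving it. We also use two batches, but share the second across the whole state space. The abstractions of [1, 2, 5–7] resolve uncertainty separately at each state. Coupling it across states is hard in general [8].

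Without structure, the best bound after $N$ failure-free trials is about $\ln(1/\beta)/N$, the "rule of three" [9]. The closest precedent for our constant is due to Bishop and Povyakalo [10]. For finitely many unrelated operating modes, they multiply this bound by the largest ratio of operational to test frequency. Our $\Lambda$ replaces that ratio in the presence of continuous states, Lipschitz constraints, and a controller that chooses its route and can recover from faults. Lipschitz constraints have also been used for interval bounds in off-policy evaluation [11], and rare transitions are known to obstruct almost-sure certification [12]. We know of no earlier sharp constant for the model of [1, 2].

We use three classical tools: Lipschitz extension [13], the closure (minimum-cut) formulation of optimization over ordered labels [14, 15], and Le Cam's two-point change of measure.

## 3 Preliminaries

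Distances between states and between paths are in the maximum norm unless stated otherwise. Distances between distributions are in total variation.

### 3.1 Bounded-Horizon Specifications

Let $X=[0,1]^n$ and $H\ge1$. A *specification* is a closed set $\Phi\subseteq X^{H+1}$ of paths. Bounded invariance and bounded reach-avoid with closed safe and goal sets are examples. For $\eta>0$, the specification with *margin* $\eta$ is the closed set
$$\Phi_\eta=\{\mathbf x:\operatorname{dist}(\mathbf x,X^{H+1}\setminus\Phi)\ge\eta\}.$$
A *prefix* at time $k$ is $\mathbf x=(x_0,\dots,x_k)$, and $\mathbf xy$ denotes its extension by $y$.

### 3.2 Random Rounding

Let $1/h$ be an integer. The *$h$-rounding* of $y\in[0,1]$ is the random neighbouring multiple of $h$ whose mean is $y$. The laws of the $h$-roundings of $y$ and $y'$ are within $|y-y'|/h$. Vectors are rounded independently on each axis.

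## 4 Problem Statement

Let $U$ be a finite input set, $Z=X\times U$, and $x_0\in X$ the initial state. We are given pseudometrics $\rho_1,\dots,\rho_n$ on $Z$ and $L\ge1$ with
$$\rho_i((x,u),(x',u))\le L\|x-x'\|.$$
The bounds $\mathcal L_X^i\|x-x'\|_2+\mathcal L_U^i\|u-u'\|_2$ of [1] have this form after rescaling the state box. A map $g:Z\to[0,1]$ is *$i$-admissible* if $|g(z)-g(z')|\le\rho_i(z,z')$ for all $z,z'$.

**Assumption 1 (System class).** The dynamics are $x_i[k+1]=f_i(x[k],u[k],w_i[k])$. The noise is i.i.d. in time and independent across axes, and every map $f_i(\cdot,w_i)$ is $i$-admissible.

Write $\mathcal C$ for this class and $T=\bigotimes_iT_i$ for the transition kernel. The *risk* of a policy, which may be randomized and history dependent, is the probability that its path lies outside $\Phi$.

The dataset consists of $N$ i.i.d. pairs $(z_j,y_j)$ with $z_j\sim\nu$ and $y_j\sim T(\cdot\mid z_j)$. A *procedure* measurably maps the dataset to a policy and a number $\delta$. It is *sound* if, for every $N$ and every system in $\mathcal C$, the risk of the returned policy exceeds $\delta$ with probability at most $\beta\in(0,1)$.

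Soundness is required on all of $\mathcal C$. We measure performance on the following systems.

**Assumption 2 (Regularity).** The support of each $T_i(\cdot\mid z)$ is an interval $I_i(z)=[a_i(z),b_i(z)]$, possibly a point. Every subset of $I_i(z)$ of positive length has positive probability. For each input, $\nu$ dominates $\nu_0$ times Lebesgue measure on $X$, for some $\nu_0>0$.

This covers noise-free axes and uniform, triangular, or truncated Gaussian noise. The maps $a_i,b_i$ are $i$-admissible, being the essential infimum and supremum of admissible maps. Put $I(z)=\prod_iI_i(z)$.

**Problem 1.** Given a regular system, find the infimum of all $c$ for which some sound procedure returns $\delta\le c/N$ with probability tending to one. Attain it without knowing the system.

## 5 Optimal Certification Framework

### 5.1 The fault game

For a prefix $\mathbf x$ at time $k$ and an input $u$, write $z=(x_k,u)$. The least achievable risk is $W(\mathbf x)=\mathbf 1\{\mathbf x\notin\Phi\}$ at time $H$, and
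$$W(\mathbf x)=\min_u\int W(\mathbf xy)\,T(dy\mid z)$$
at earlier times. An input is *winning* at $\mathbf x$ if this integral is zero. The *harm* of forcing coordinate $i$ to the value $y_i$ is
$$c_i(\mathbf x,u,y_i)=\int W(\mathbf xy)\prod_{l\ne i}T_l(dy_l\mid z).$$

**Lemma 1.** The functions $W$ and $c_i$ are lower semicontinuous. If $u$ is winning at $\mathbf x$, then $W(\mathbf xy)=0$ for every $y\in I(z)$.

*Proof.* The first claim follows by backward induction, using closedness of $\Phi$, continuity of $f(\cdot,w)$, Fatou's lemma, and finiteness of $U$. For the second, $\{y:W(\mathbf xy)>0\}$ is open and null, so it misses the support. ∎

A *fault* is a pair $(i,g)$ with $g$ an $i$-admissible map. Its *visibility* is
$$\operatorname{vis}(i,g)=\nu\{z:g(z)\notin I_i(z)\}.$$
A *profile* $\mu$ assigns nonnegative weights to finitely many faults. We write $|\mu|$ for their sum and $\operatorname{vis}(\mu)=\sum\mu(i,g)\operatorname{vis}(i,g)$.

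On prefixes with $W=0$, set $J^\mu=0$ at time $H$ and
$$J^\mu(\mathbf x)=\min_{u\text{ winning}}\Big[\sum_{i,g}\mu(i,g)\,c_i(\mathbf x,u,g(z))+\int J^\mu(\mathbf xy)\,T(dy\mid z)\Big].\tag{1}$$

**Definition 1 (Fault constant).** If $W(x_0)=0$, let
$$\Lambda(\Phi)=\sup\{J^\mu(x_0):\operatorname{vis}(\mu)\le1\}.$$
Otherwise let $\Lambda(\Phi)=\infty$. Put $\Lambda^+(\Phi)=\lim_{\eta\downarrow0}\Lambda(\Phi_\eta)$.

Shrinking $\Phi$ increases the harms and removes winning inputs. Hence the limit exists and $\Lambda\le\Lambda^+$.

**Example 1 (One unseen transition).** Take one input, $H=1$, and the requirement $x_i[1]\le\theta$, where $b_i(x_0)<\theta<1$. A harmful fault has $g(x_0)>\theta$, so it is visible on
$$A=\{z:b_i(z)+\rho_i(z,x_0)\le\theta\}.$$
The faults $\max\{b_i,\theta+\varepsilon-\rho_i(\cdot,x_0)\}$ have visibility tending to $\nu(A)$. Hence $\Lambda=1/\nu(A)$. Every sample in $A$ counts against the transition, however far it lies from the cell of $x_0$.

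**Theorem 1 (Optimal certificate).** Let Assumptions 1 and 2 hold.

1. If $\Lambda(\Phi)>0$, then every sound procedure satisfies, for all $c>0$,
$$\limsup_{N\to\infty}\mathbb P[\delta\le c/N]\le\beta e^{c/\Lambda(\Phi)}.$$
This holds even if the procedure knows $\nu$.
2. The procedure of Section 5.2 is sound. It satisfies $\mathbb P[\delta\le c/N]\to1$ for every $c>\Lambda^+(\Phi)\ln(1/\beta)$.

The answer to Problem 1 thus lies between $\Lambda\ln(1/\beta)$ and $\Lambda^+\ln(1/\beta)$. Part 1 is proved in Appendix A, and part 2 is Theorems 2 and 3 below. Appendix B shows that the two constants typically agree.

**Proposition 1 (Margins).** Under Assumptions 1 and 2, $\Lambda^+(\Phi_\theta)=\Lambda(\Phi_\theta)$ for all but countably many $\theta>0$. Moreover, $\Lambda^+(\Phi)<\infty$ if and only if some policy satisfies $\Phi_\eta$ almost surely for some $\eta>0$.

### 5.2 Learning the certificate from data

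For $N<3$, return $\delta=1$. Otherwise put
$$K=\lceil\ln N\rceil,\qquad\alpha=\frac{3L}K,\qquad\tau=\ln\frac1{\beta(1-1/K)}.$$
For $0\le k\le H$, let $h_k=K^{k-H-1}$, $Y_k=h_k\mathbb Z\cap[0,1]$, and $S_k=Y_k^n$. These grids are nested and become coarser with time. The elements of $\hat Z=S_0\times U$ are called *sites*. The *cell* of a site consists of the points of $Z$ that have the same input and are nearest to it, with ties broken by a fixed rule.

**1) Splitting the dataset.** The first $\lfloor N/K\rfloor$ samples form the *pilot* set, and the rest form the *test* set. Let $N(z)$ count the test samples in the cell of the site $z$. Return $\delta=1$ if some cell has no test sample or has fewer than
$$N_*=(K/h_0)^2\ln\big(4Hn|\hat Z|K/(\beta h_0)\big)$$
pilot samples.

**2) Estimating the marginals.** For $z\in S_k\times U$, let $\hat P_k^i(\cdot\mid z)$ be the average law of the $h_{k+1}$-rounding of $y_{j,i}$, over the pilot samples in the cell of $z$. The products $\hat P_k=\bigotimes_i\hat P_k^i$ define a factored MDP. Its prefixes are $\mathbf s=(s_0,\dots,s_k)$ with $s_j\in S_j$, where $s_0$ is a grid point nearest to $x_0$. For an abstract prefix, $z$ denotes $(s_k,u)$.

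**3) Measuring excess.** With $j$ ranging over the pilot set, define
$$e_i(z,y)=\max\Big\{y-\max_j\big(y_{j,i}-\rho_i(z,z_j)\big),\ \min_j\big(y_{j,i}+\rho_i(z,z_j)\big)-y\Big\}.$$
It satisfies
$$|e_i(z,y)-e_i(z',y')|\le\rho_i(z,z')+|y-y'|.\tag{2}$$
Let $E$ be the largest value of $e_i(z_j,y_{j,i})$ over all axes and test samples, and set
$$r=\max\{4E,\ 16L/K,\ K^{-1/(2n)}\}.$$
We will repeatedly use $Lh_k\le r/16$. Pilot samples have excess at most zero, so (2) gives
$$e_i(z,t_i)\le r/8\quad\text{on the support of }\hat P_k^i(\cdot\mid z).\tag{3}$$

**4) Protected prefixes and harm.** Define $\hat W$ and $\hat c_i$ as in Section 5.1, using the model $\hat P$ and the specification $\Phi_r$.

A prefix at time $H$ is *protected* if it lies in $\Phi_r$. An input is protected at $\mathbf s$ if $\mathbf st$ is protected for every $t\in S_{k+1}$ with $\max_ie_i(z,t_i)\le r$. An earlier prefix is protected if it has a protected input. By (3), $\hat W=0$ on protected prefixes. Return $\delta=1$ if $s_0$ is not protected. Otherwise put
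$$\bar c_i(\mathbf s,u,y)=\max\{\hat c_i(\mathbf s,u,t_i):t_i\in Y_{k+1},\ |t_i-y|\le r/8\}.$$

**5) Pricing the faults.** Let $G_i$ be the set of maps $g:\hat Z\to Y_0$ with $|g(z)-g(z')|\le\rho_i(z,z')+h_0$. Define
$$N_i(g)=\sum_{z\in\hat Z}N(z)\,\mathbf 1\{e_i(z,g(z))>r/2\},\qquad N_r=\min_{i,\,z\in\hat Z}\ \sum_{z':\,\rho_i(z,z')\le r/8}N(z').$$
Let $m(\mathbf s,u)$ range over the occupation measures, under $\hat P$, of schedulers that use only protected inputs. These form a polytope given by the usual flow equations. Solve
$$\min_{m,\ \lambda\ge0}\lambda\quad\text{s.t.}\quad\operatorname{harm}_m(i,g):=\sum_{\mathbf s,u}m(\mathbf s,u)\,\bar c_i(\mathbf s,u,g(z))\le\lambda N_i(g)\tag{4}$$
for all $i$ and $g\in G_i$. Return
$$\delta=\tau\big(\lambda+2H^2n\alpha/N_r\big).$$

The returned policy sets $s_k$ to the $h_k$-rounding of the observed state for $k\ge1$. At protected prefixes it follows the scheduler of $m$, using any protected input where $m$ vanishes. Elsewhere it uses an input that attains $\hat W$. Under $\hat P$, this scheduler has risk $\hat W(\mathbf s)$ from every prefix $\mathbf s$.

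Call $g\in G_i$ *large* if $e_i(z,g(z))>7r/8$ at some site.

**Lemma 2.** If $g$ is not large, then $\bar c_i(\mathbf s,u,g(z))=0$ whenever $u$ is protected at $\mathbf s$. If $g$ is large, then $N_i(g)\ge N_r$. In particular, (4) is feasible with $\lambda=H/N_r$.

*Proof.* By (3), $\hat c_i(\mathbf s,u,t_i)>0$ at a protected pair requires $e_i(z,t_i)>r$. With (2), this gives the first claim.

Suppose $e_i(z,g(z))>7r/8$ and $\rho_i(z,z')\le r/8$. Then
$$e_i(z',g(z'))>7r/8-2(r/8)-h_0>r/2,$$
which gives the second claim. Finally, the harm is at most $H$. ∎

**Lemma 3 (Compact form).** Program (4) is equivalent to a linear program of size polynomial in $|\hat Z|$ and the number of abstract prefixes.

*Proof.* Fix $i$. Consider the polytope of arrays $F:\hat Z\times Y_0\to[0,1]$ with $F(z,0)=1$ and
$$F(z',y')\ge F(z,y)\quad\text{whenever }y'<y-\rho_i(z,z').$$
Its $0/1$ points are exactly the arrays $\mathbf 1\{g(z)\ge y\}$ with $g\in G_i$. Every point is the average, over $\theta\in(0,1]$, of the $0/1$ points $\mathbf 1\{F\ge\theta\}$.

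The quantity $\operatorname{harm}_m(i,g)-\lambda N_i(g)$ is a sum of terms that each depend on one value $g(z)$. It is therefore linear in $F$, through
$$\mathbf 1\{g(z)=y\}=F(z,y)-F(z,y+h_0),\qquad F(z,1+h_0)=0.$$
So the constraints for axis $i$ say that a linear program over this polytope has value at most zero. Its objective is linear in $(m,\lambda)$. Replacing it by its dual proves the claim. ∎

For fixed $n$, $H$, and $U$, this size is polylogarithmic in $N$. It is exponential in $n$ and $H$.

**Remark 1 (Role of independence).** Independence lets us consider faults on one axis at a time, and Lemma 3 uses the order on that axis. Without independence, a fault may move two coordinates together. On an arbitrary finite metric, the corresponding maximization contains list homomorphism to the reflexive $3\times3$ king's graph. This graph has an induced four-cycle, so it is not an interval graph, and the problem is NP-complete [16].

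**Soundness.** For a fresh noise value $w_i$, let $g_i\in G_i$ be the restriction of $f_i(\cdot,w_i)$ to the sites, rounded down to $Y_0$. Expectations over $g_i$ are taken with the dataset fixed.

**Lemma 4.** Under Assumption 1, with probability at least $1-\beta$, either step 1 returns $\delta=1$ or both of the following hold.

- (A) For all $k<H$, $i$, $(s,u)\in S_k\times U$, and $x$ with $\|x-s\|\le h_k$, the law of the $h_{k+1}$-rounding of $f_i(x,u,w_i)$ is within $\alpha$ of $\hat P_k^i(\cdot\mid s,u)$.
- (B) $\sum_i\mathbb E\,N_i(g_i)\le\tau$.

When step 1 does not return, (A) fails with conditional probability at most $\beta/K$ given the points $z_j$.

*Proof.* Condition on all points $z_j$.

*Marginals.* There are at most $2Hn|\hat Z|/h_0$ entries $\hat P_k^i(t_i\mid z)$. By Hoeffding's inequality and the choice of $N_*$, all of them are within $h_0/K$ of their means, except with probability $\beta/K$. Each estimated marginal is then within $1/K$ of its mean.

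For a pilot point $z_j$ in the cell of $(s,u)$, we have $|f_i(z_j,w_i)-f_i(x,u,w_i)|\le2Lh_k$. So the mean is within $2Lh_k/h_{k+1}=2L/K$ of the law in (A).

*Excess.* Condition also on the pilot set. Define
$$\zeta(\theta)=\sum_{j\text{ test}}\sum_i\mathbb P\big[e_i(z_j,f_i(z_j,w_i))>\theta\big].$$
Independence across samples and axes gives $\mathbb P[E\le\theta]\le e^{-\zeta(\theta)}$. Since $\zeta$ is nonincreasing, $\{\theta:\zeta(\theta)>\tau\}$ is empty or a half-line unbounded below. Hence $E$ lies in it with probability at most $e^{-\tau}=\beta(1-1/K)$. Outside this event, $\zeta(r/4)\le\zeta(E)\le\tau$.

If $e_i(z,g_i(z))>r/2$ and $z_j$ lies in the cell of $z$, then (2) gives
$$e_i(z_j,f_i(z_j,w_i))>r/2-2Lh_0-h_0>r/4.$$
Thus $\sum_i\mathbb E\,N_i(g_i)\le\zeta(r/4)\le\tau$. ∎

**Theorem 2 (Soundness).** The procedure is sound on $\mathcal C$, for every $N$ and every $\nu$.

*Proof.* Assume (A) and (B), and that $s_0$ is protected. Let $p_i$ be the probability that $g_i$ is large. By Lemma 2 and (B), $\sum_ip_i\le\tau/N_r$.

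*Comparison with the model.* Run the returned policy on the true system. Given the entire past and the current input, the coordinates of $s_{k+1}$ are independent. By (A), each has law within $\alpha$ of the corresponding marginal of $\hat P_k$. Coupling step by step gives two facts:

- The law of the abstract prefix and input at time $k$ is within $Hn\alpha$ of the one given by $m$.
- Given everything up to $s_{k+1}$, the abstract path ends outside $\Phi_r$ with probability at most $\hat W(s_0,\dots,s_{k+1})+(H-1)n\alpha$.

*Decomposition of failure.* The true and abstract paths are within $1/K<r$ of each other. So if the true path violates $\Phi$, the abstract path lies outside $\Phi_r$ and is not protected. There are then $k$ and $i$ for which the following event $F_{k,i}$ occurs:

- the prefix at time $k$ is protected;
- $e_i(z,s_{k+1,i})>r$;
- the abstract path ends outside $\Phi_r$.

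*One term.* Condition on the past, on $w_i[k]$, and on the rounding of coordinate $i$. With $g_i$ built from $w_i[k]$,
$$|s_{k+1,i}-g_i(z)|\le h_{k+1}+Lh_k+h_0\le2L/K\le r/8.$$
If $g_i$ is not large, $F_{k,i}$ is impossible. Otherwise, its conditional probability is at most $\bar c_i(\mathbf s,u,g_i(z))+Hn\alpha$.

The noise $w_i[k]$ is independent of the past. By Lemma 2, $\mathbb E\,\bar c_i(\mathbf s,u,g_i(z))\in[0,p_i]$ at protected pairs. Replacing the true law of $(\mathbf s,u)$ by $m$ therefore costs at most $Hn\alpha p_i$, and
$$\mathbb P[F_{k,i}]\le\sum_{\mathbf s\text{ at time }k,\ u}m(\mathbf s,u)\,\mathbb E\,\bar c_i(\mathbf s,u,g_i(z))+2Hn\alpha p_i.$$

*Summation.* By (4) and (B), the risk is at most
$$\sum_i\mathbb E\operatorname{harm}_m(i,g_i)+2H^2n\alpha\sum_ip_i\le\lambda\tau+2H^2n\alpha\tau/N_r=\delta.\qquad∎$$

There is no union bound over cells in $\tau$. The estimation error $\alpha$ only multiplies probabilities of faults, which are already small.

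### 5.3 Optimality of the certificate

**Theorem 3 (Optimality).** Under Assumptions 1 and 2, $\mathbb P[\delta\le c/N]\to1$ for every $c>\Lambda^+(\Phi)\ln(1/\beta)$.

*Proof.* Choose $\eta,\varepsilon>0$ with $\Lambda(\Phi_\eta)\ln(1/\beta)<(1-\varepsilon)c$. In this proof, $W$, $c_i$, $J^\mu$, and "winning" refer to $\Phi_\eta$. In particular, $W(x_0)=0$.

*The data.* There are polylogarithmically many cells, each of mass at least $\nu_0(h_0/2)^n$. By Chernoff bounds and Lemma 4, with probability tending to one, step 1 does not return, (A) holds, and
$$N(z)\ge(1-\varepsilon)N\,\nu(\text{cell of }z)\quad\text{for every site }z.\tag{5}$$

Next, $r\to0$ in probability. To see this, fix $\theta>0$ and cover $Z$ by finitely many cubes of side at most $\theta/L$. With probability tending to one, each cube contains, for each $i$, pilot samples within $\theta$ of the upper and of the lower end of their supports. Then $e_i(z,y)\le3\theta$ for all $y\in I_i(z)$, so $E\le3\theta$.

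We may therefore assume $(2H+2)L^Hr\le\eta$ and $r\le1$. By (5), $N_r\ge(1-\varepsilon)N\nu_0(r/16L)^n$. Since $r^n\ge K^{-1/2}$,
$$N\alpha/N_r=O(K^{-1/2}).\tag{6}$$
Finally, pilot samples lie in their supports almost surely, and $a_i,b_i$ are admissible. Hence
$$\operatorname{dist}(y,I_i(z))\le\max\{e_i(z,y),0\}.\tag{7}$$

*Close prefixes.* Put $\eta_0=r$ and $\eta_{k+1}=L\eta_k+2r$, so that $\eta_H+r\le\eta$. Call $\mathbf s$ and $\mathbf x$ *close* if $\|s_j-x_j\|\le\eta_j$ for all $j$. The initial prefixes $s_0$ and $x_0$ are close.

Given close prefixes and an input $u$, draw $w$. Let $y=f(x_k,u,w)$, and let $t$ be the $h_{k+1}$-rounding of $f(s_k,u,w)$. Then $\mathbf st$ and $\mathbf xy$ are close. The coordinates of $t$ are independent, with laws within $\alpha$ of the marginals of $\hat P_k$.

We claim that close prefixes at time $k$ satisfy:

- (a) $\hat W(\mathbf s)\le W(\mathbf x)+(H-k)n\alpha$.
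- (b) If $W(\mathbf x)=0$, then $\mathbf s$ is protected, and every input winning at $\mathbf x$ is protected at $\mathbf s$.

At time $H$, both follow because $\mathbf x\in\Phi_\eta$ implies $\mathbf s\in\Phi_r$. The inductive step for (a) is the coupling above.

For (b), let $u$ be winning and let $\max_ie_i(s_k,u,t_i)\le r$. By (7), some $y\in I(x_k,u)$ is within $r+L\eta_k$ of $t$. By Lemma 1, $W(\mathbf xy)=0$, so $\mathbf st$ is protected by induction. In particular, $s_0$ is protected.

*From discrete faults to admissible faults.* For $g\in G_i$, define
$$\tilde g(z)=\min\Big\{1,\ \min_{z'\in\hat Z}\big(g(z')+\rho_i(z,z')\big)\Big\},$$
$$g^\circ=\operatorname{med}\big(\tilde g-r,\ \operatorname{med}(a_i,\tilde g,b_i),\ \tilde g+r\big).$$
The map $\tilde g$ is admissible and within $h_0$ of $g$ on the sites. The map $g^\circ$ moves $\tilde g$ toward the support by at most $r$. It is admissible because minima and maxima preserve the Lipschitz bound.

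If $g^\circ(z)\notin I_i(z)$, then $\tilde g(z)$ is more than $r$ from $I_i(z)$. At the site $z^*$ whose cell contains $z$, (7) then gives
$$e_i(z^*,g(z^*))>r-2Lh_0-h_0>r/2.$$
With (5), this yields
$$\operatorname{vis}(i,g^\circ)\le\frac{N_i(g)}{(1-\varepsilon)N}.\tag{8}$$

For close prefixes, every $t_i$ within $r/8$ of $g(s_k,u)$ is within $r/8+h_0+L\eta_k+r\le\eta_{k+1}$ of $g^\circ(x_k,u)$. Coupling the other coordinates and using (a), we get
$$\bar c_i(\mathbf s,u,g(s_k,u))\le c_i(\mathbf x,u,g^\circ(x_k,u))+Hn\alpha.\tag{9}$$

*Duality.* Suppose $\lambda>0$. By Lemma 2, $\lambda$ is the minimum over $m$ of the maximum of $\operatorname{harm}_m(i,g)/N_i(g)$ over large faults. The minimax theorem gives weights $\hat\mu\ge0$ on large faults with
$$\sum\hat\mu(i,g)N_i(g)=1,\qquad\lambda=\min_m\sum\hat\mu(i,g)\operatorname{harm}_m(i,g).$$
Let $\mu$ be the image of $\hat\mu$ under $g\mapsto g^\circ$. Then $|\mu|\le1/N_r$ by Lemma 2, and $\operatorname{vis}(\mu)\le1/((1-\varepsilon)N)$ by (8).

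The last minimum equals $\hat J(s_0)$, where $\hat J$ solves recursion (1) with $\hat\mu$, $\bar c_i$, $\hat P$, and protected inputs. Extend $\hat J$ by zero to unprotected prefixes, so that $0\le\hat J\le H|\mu|$. For close prefixes with $W(\mathbf x)=0$, backward induction gives
$$\hat J(\mathbf s)\le J^\mu(\mathbf x)+2(H-k)Hn\alpha|\mu|.$$
Indeed, the optimal input in (1) is protected by (b). Its stage cost increases by at most $Hn\alpha|\mu|$, by (9). The coupling adds at most $n\alpha\cdot H|\mu|$ to the continuation.

Since $J^\mu$ is homogeneous in $\mu$, we conclude that
$$N\delta\le\tau\Big(\frac{\Lambda(\Phi_\eta)}{1-\varepsilon}+4H^2n\,\frac{N\alpha}{N_r}\Big).$$
This also holds when $\lambda=0$. By (6) and $\tau\to\ln(1/\beta)$, the right side is below $c$ for large $N$. ∎

### 5.4 The cost of matching every transition

Could a better choice of cells or ambiguity sets attain the same constant? We show that it cannot in general.

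An *abstraction procedure* outputs a finite partition of $X$ and arbitrary ambiguity sets $\Gamma_{s,u}$. For every system in $\mathcal C$, it must satisfy the matching condition of [1] with probability at least $1-\beta$. That is, for all $(x,u)$, the law of the successor's cell must belong to $\Gamma_{s,u}$, where $s$ is the cell of $x$. For bounded invariance, its certificate is the supremum, over environment strategies, of the probability of entering a cell not contained in the safe set.

Consider the following system with one input:

- $\nu$ is uniform, and $\rho_i(x,x')=\ell\|x-x'\|_2$ with $\ell\ge1$.
- The successor is uniform on $Q=[\tfrac14,\tfrac34]^n$, and $x_0$ is the centre of $Q$.
- The path must stay in $[\tfrac14-\gamma,\tfrac34+\gamma]^n$ up to time $H\ge2$, where $0<\gamma\le\tfrac18$.

Let $V$ be the volume of a Euclidean ball of radius $\gamma/\ell$.

**Theorem 4 (Sum versus product).** For this system,
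$$\Lambda^+\le V^{-1}+2^n(H-1).$$
If $\beta\le1/16$, then for all large $N$ every abstraction procedure returns, with probability at least $1/2$, a certificate of at least
$$(1-o(1))\,\frac{(H-1)V^{-1}}{2^{n+4}N}.$$

For fixed $n$ and $\beta$, the loss is thus at least of order $\min\{H,V^{-1}\}$.

*Proof.* *The optimum.* Call a value unsafe if it lies outside $[\tfrac14-\gamma,\tfrac34+\gamma]$. The total expected harm of a fault $g$ is
$$\mathbf 1\{g(x_0)\text{ unsafe}\}+(H-1)2^n\operatorname{vol}\{x\in Q:g(x)\text{ unsafe}\}.$$
If the indicator is one, $g$ is visible on a ball of volume $V$. The volume in the second term is at most the visibility. This bounds $\Lambda$. A margin $\eta$ replaces $\gamma$ by $\gamma-\eta$, so the same bound holds for $\Lambda^+$.

*Indistinguishable systems.* Put $q=1/(2^{n+3}VN)$, and let $\xi$ be uniform on $[\tfrac34-\tfrac\gamma2,\tfrac34]$. For $x\in Q$, let $\mathcal M_x\in\mathcal C$ be the system whose first coordinate is replaced, with probability $q$, by
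$$\xi+\max\{2\gamma-\ell\|z-x\|_2,\,0\},$$
where $z$ is the current state. At $z=x$ this value is unsafe.

Using $\xi$ alone as the replacement changes the law of a sample by $O(q^2)$ in $\chi^2$-divergence. It therefore changes the law of the dataset by $o(1)$. Adding the second summand changes some sample with probability at most $Nq\,2^nV=1/8$. The two laws of the dataset are thus within $1/8+o(1)$, uniformly in $x$.

*The environment.* Draw the data from the true system. Call $x$ *good* if the output satisfies the matching condition for $\mathcal M_x$. Each $x$ is good with probability at least $1-\beta-1/8-o(1)$. By Markov's inequality, at least half of $Q$ is good with probability at least $5/8-o(1)$. With probability at least $9/16-o(1)$, the output also matches the true system.

On this event, in each cell containing a good $x$, let the environment use the transition law of $\mathcal M_x$ at $x$. Elsewhere, let it use the true law. This process can be realized by independent uniform points of $Q$, with an additional jump to an unsafe cell, of probability $q$, from every cell containing a good point. It fails with probability at least $1-(1-q/2)^{H-1}$, which is the stated bound. ∎

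## 6 Case Study: Double Integrator

**System dynamics.** The benchmark of [1] is
$$p^+=p+v+u/2+w_1,\qquad v^+=v+u+w_2,$$
with independent triangular noise on $[-0.15,0.15]$ and $U=\{-5,-4.5,\dots,5\}$. The state box is $[-21,21]\times[-10.5,10.5]$, the initial state is $(0,-8)$, and the goal is $[-4,4]\times[-2,2]$.

We clip successors to the box, declare a boundary layer of width $0.05$ unsafe, and set $H=25$. These changes only make the task harder. We take $\nu$ uniform, so an area $A$ at one input has mass $A/18522$. We use the exact Euclidean Lipschitz constants in the state, $\sqrt2$ and $1$, and any valid constants in the input. The constants used in [1] are not reported there.

**Harm.** The inputs $5,5,0.5,-2$ lead surely to $[-3.75,-0.75]\times[-0.1,1.1]$. All four successors satisfy $|p|\le6.45$ and $|v|\le3.15$.

The goal can also be reached surely, with a positive margin, from every state with $|p|\le7$, $|v|\le9.5$ or with $|p|\le19$, $|v|\le3.2$:

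1. Apply the input nearest to $-v$ until $|v|\le0.4$. This takes at most two steps and keeps $|p|\le20.875$.
2. Apply the input nearest to $-1.5\operatorname{sgn}(p)-v$. This keeps $|v|\le1.9$ and moves $p$ inward, by between $1.025$ and $1.975$ per step after the first. It reaches $|p|\le3.9$ within 18 steps.

Along the four-input plan, a fault therefore has total harm at most 4. It has no harm unless, at some point of the plan, it produces $|v^+|>9.5$ or $|p^+|>19$.

**Visibility.** Displace that point by $(d_p,d_v)$, keeping the input.

- A velocity fault remains visible for $|d_p|\le6$ and $|d_v|\le5$, with $d_v$ opposite in sign to the fault, because $6<9.5-3.15$. For an upward fault at the initial state this rectangle leaves the box. There we use $|d_p|\le12$ and $-2.5\le d_v\le0$, because $12<9.5+2.85$.
- A position fault remains visible for $|d_p|\le12$ and $|d_v|\le2.5$, with $d_p$ opposite in sign to the fault, because $12(\sqrt2-1)+2.5(\sqrt2+1)<19-6.45$.

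Each rectangle has area 60 and lies in the box. Hence
$$\Lambda^+\le4\cdot18522/60<1235.$$
At $\beta=0.05$, Theorem 1 gives $N\delta\le3700$ with probability tending to one.

For comparison, [1] uses $2601\cdot21$ state-action pairs. Its reported results give the following values.

| Samples per pair | Certified risk | Total samples × risk |
|---|---|---|
| 1,000 | 8.24% | $4.5\times10^6$ |
| 5,000 | 1.53% | $4.2\times10^6$ |
| 25,000 | 0.30% | $4.1\times10^6$ |

The optimal limiting constant is more than a thousand times smaller than these values.

## 7 Conclusion & Future Work

For regular factored systems and bounded-horizon specifications, the unavoidable part of the leak is determined by the harm that single-axis Lipschitz faults can cause per unit of visibility. Apart from countably many margins, this gives the exact first-order certificate, and a linear program attains it. Abstractions that match every transition separately can lose an unbounded factor.

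Our grids are chosen for the proof, and the procedure needs very large datasets before its error terms become small. A practical version is open. So are sharp results for unbounded horizons, and for systems whose least risk is positive, where $\Lambda=\infty$.

## A The necessity of the fault constant

We prove part 1 of Theorem 1. If $W(x_0)>0$, then for large $N$ every policy has risk above $c/N$, and soundness gives the bound $\beta$.

Otherwise, fix $\theta>c/\Lambda$. Choose a profile $\mu$ with $\operatorname{vis}(\mu)\le1$ and $\theta J^\mu(x_0)>c$.

*Smoothing the faults.* A fault that stays inside the support could still be detected through an atom. To prevent this, let $\xi$ be uniform on $[0,1]$ and put
$$g^\kappa=(1-\kappa)g+\kappa\big((1-\xi)a_i+\xi b_i\big),\qquad0<\kappa<1.$$
This random map is admissible. Wherever $g(z)\in I_i(z)$, Assumption 2 implies that the law of $g^\kappa(z)$ is absolutely continuous with respect to $T_i(\cdot\mid z)$.

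Define $J^{\mu,\kappa}$ by (1) with the harms $\mathbb E\,c_i(\mathbf x,u,g^\kappa(z))$. Lemma 1, Fatou's lemma, and backward induction give $\liminf_{\kappa\downarrow0}J^{\mu,\kappa}\ge J^\mu$. Fix $\kappa$ with $\theta J^{\mu,\kappa}(x_0)>c$.

For small $q>0$, define $\mathcal M_q\in\mathcal C$ as follows. Independently on each axis $i$, it uses $g^\kappa$ with probability $q\mu(i,g)$ for each fault $(i,g)$, and $f_i$ otherwise.

*Every policy is harmed.* Let $T^q$ and $W^q$ be the kernel and the least risk of $\mathcal M_q$. A coupling gives $|W^q-W|\le Hq|\mu|$. Keeping only the terms with at most one fault,
$$T^q(\cdot\mid z)\ge(1-q|\mu|)\Big[T(\cdot\mid z)+q\sum_{i,g}\mu(i,g)\,\operatorname{law}(g^\kappa(z))\otimes\bigotimes_{l\ne i}T_l(\cdot\mid z)\Big].\tag{10}$$

We claim that $\liminf_{q\downarrow0}W^q(\mathbf x)/q\ge J^{\mu,\kappa}(\mathbf x)$ whenever $W(\mathbf x)=0$. This is clear at time $H$. At an earlier time, consider $q^{-1}\int W^q(\mathbf xy)\,T^q(dy\mid z)$ for each of the finitely many inputs.

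- If $u$ is not winning, this quantity tends to infinity.
- If $u$ is winning, apply (10). Fatou's lemma and the induction hypothesis handle the first term, and uniform convergence of $W^q$ handles the second. The lower limit is at least the bracket in the recursion for $J^{\mu,\kappa}$.

This proves the claim.

Take $q=\theta/N$. For large $N$, every policy has risk above $c/N$ on $\mathcal M_q$. Let $\mathbb Q$ and $\mathbb Q_q$ be the laws of one sample under the true system and under $\mathcal M_q$. Soundness gives
$$\mathbb Q_q^N[\delta\le c/N]\le\beta.\tag{11}$$

*Change of measure.* Let $\mu_i$ be the part of $\mu$ on axis $i$. Let $\psi_i(z,\cdot)$ be the density, with respect to $T_i(\cdot\mid z)$, of
$$\sum_g\mu(i,g)\,\mathbf 1\{g(z)\in I_i(z)\}\operatorname{law}(g^\kappa(z)).$$
Then $\mathbb E_{\mathbb Q}\psi_i=|\mu_i|-\operatorname{vis}(\mu_i)$. As measures, $\mathbb Q_q^N\ge D_N\,\mathbb Q^N$, where
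$$D_N=\prod_{j=1}^N\prod_{i=1}^n\Big(1+\frac\theta N\big(\psi_i(z_j,y_{j,i})-|\mu_i|\big)\Big).$$
Since $\psi_i$ is integrable, $\max_j\psi_i(z_j,y_{j,i})/N\to0$ in probability. The law of large numbers therefore gives
$$D_N\to e^{-\theta\operatorname{vis}(\mu)}\ge e^{-\theta}$$
in $\mathbb Q^N$-probability. With (11),
$$\limsup_N\mathbb Q^N[\delta\le c/N]\le\beta e^\theta.$$
Letting $\theta\downarrow c/\Lambda$ completes the proof. ∎

## B Margins and Finite Constants

We prove Proposition 1. The function $\theta\mapsto\Lambda(\Phi_\theta)$ is nondecreasing with values in $[0,\infty]$, so it has at most countably many discontinuities. The triangle inequality gives $\Phi_{\theta+\eta}\subseteq(\Phi_\theta)_\eta$. At a point of continuity,
$$\Lambda(\Phi_\theta)\le\Lambda^+(\Phi_\theta)\le\lim_{\eta\downarrow0}\Lambda(\Phi_{\theta+\eta})=\Lambda(\Phi_\theta).$$

If $\Lambda^+(\Phi)<\infty$, then some $\Phi_\eta$ has least risk zero by definition. Conversely, suppose that $\Phi_\eta$ has least risk zero. Put $\varepsilon=\min\{1,\eta/(2HL^H)\}$ and $\varepsilon_j=jL^j\varepsilon$.

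Let $\mathbf x$ have least risk zero for $\Phi_\eta$, and let $\|x'_j-x_j\|\le\varepsilon_j$ for all $j$. Then $\mathbf x'$ has least risk zero for $\Phi_{\eta/2}$. At time $H$, this follows from $\varepsilon_H\le\eta/2$. At an earlier time, use an input that is winning at $\mathbf x$. Each point of $I(x'_k,u)$ is within $L\varepsilon_k\le\varepsilon_{k+1}$ of $I(x_k,u)$, so Lemma 1 and induction apply.

Now follow inputs that are winning for $\Phi_\eta$. By the preceding paragraph, a fault causes no harm for $\Phi_{\eta/2}$ unless $g(z)$ is more than $\varepsilon$ from $I_i(z)$ at some $z$. Such a fault is visible at every point with the same input within distance $\varepsilon/(2L)$ of $z$. Its total harm is at most $H$, so
$$\Lambda^+(\Phi)\le\Lambda(\Phi_{\eta/2})\le\frac H{\nu_0}\Big(\frac{2L}\varepsilon\Big)^n<\infty.\qquad∎$$
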